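# Minimax Regret of Risk-Aware Multi-Agent Bandits with Correlated Risks: A Quarter-Power Law

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a risk-aware multi-agent multi-armed bandit (MAMAB), a platform pays $N$ agents to pull $K$ arms whose means, covariances and capacities are unknown. Under correlated risks with risk weight $\rho$, Shao, Ye and Lui obtained regret $O((K^{3/2}+\rho K)\sqrt T\log T)$ for fixed $N$. In this paper, we determine the minimax regret of their problem. For means in $[0,1]$ and every horizon beyond a polynomial threshold, it is
$$\Big(N\sqrt K+NK\min\big\{\rho N,\ (\rho N)^{1/4},\ \sqrt K,\ \sqrt N\big\}\Big)\sqrt T,$$
up to logarithmic factors in $K$ and $N$ only. In particular, it is $N^{5/4}K\sqrt T$ when $\rho=1$ and $K\ge\sqrt N$. We design a payment algorithm that attains this rate and has $O(\log T)$ regret on every fixed instance. We also prove the matching lower bound, which holds even when the capacities are known.

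**KEYWORDS:** Multi-agent bandits, mean-covariance, arm capacities, minimax regret

## 1 INTRODUCTION

### 1.1 Motivations

A crowdsourcing or edge computing platform hires many agents at once, and its tasks often do well or badly together. A risk-averse platform must therefore learn how the tasks co-vary, in addition to their mean utilities and the number of agents each can absorb.

Shao, Ye and Lui [1] formalized this as the risk-aware MAMAB. They gave logarithmic regret bounds for two objectives with independent risks. For correlated risks, measured by mean-covariance (MCV), their Theorem 3 gives
$$O\big((K^{3/2}+\rho K)\sqrt T\log T\big),\tag{1}$$
with $N$, the means and the capacities held fixed. There is no accompanying lower bound, and (1) does not show how regret scales with the number of agents.

Two effects compete in this scaling. A platform may leave agents idle, so strong risk aversion confines it to assignments of small variance, whose values are easy to measure. However, agents are indivisible, so an average of good assignments need not be feasible. The platform may then have to compare exponentially many isolated candidates. We show that the balance between these effects is a quarter power of the risk weight.

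### 1.2 Contributions

Let the means lie in $[0,B]$ with $B\ge1$, and put
$$\lambda=\frac{\rho N}{B},\qquad G=N\sqrt K+BNK\min\big\{\lambda,\lambda^{1/4},\sqrt K,\sqrt N\big\}.\tag{2}$$

- *Payment algorithm with near-optimal regret:* Our algorithm has regret $O(G\sqrt T\log^2(eKN))$ plus a term logarithmic in $T$, uniformly over all instances (Theorem 1). For fixed $N$ and $B$, $G$ is of order $\sqrt K+\min\{\rho,1\}K$, in place of $K^{3/2}+\rho K$ in (1). The factor $\log T$ also disappears.
- *Logarithmic regret under correlated risks:* The same algorithm has $O(\log T)$ regret on each fixed instance. The coefficient is polynomial in $K$ and $N$ and involves no inverse mean.
- *Matching lower bound:* Beyond a polynomial horizon, every policy has worst-case regret $\Omega(G\sqrt T/\log^{3/2}K)$ (Theorem 2). Hence none of the exponents in (2) can be improved.

## 2 RELATED WORK

We discuss earlier work on (1) risk-aware bandits, (2) combinatorial bandits and capacities, and (3) the techniques we build on.

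Sani *et al.* [2] and Vakili and Zhao [3] studied mean-variance bandits with one pull per slot. Apart from [1], the closest work is that of Du *et al.* [4], who introduced MCV bandits with continuous weights summing to one. Under semi-bandit feedback they obtained an upper bound of the form (1), and a lower bound of order at most $\sqrt{KT}$ that does not involve $\rho$. Hu *et al.* [5] recently treated a mean-standard-deviation objective on paths, with known correlations. These papers do not determine the joint dependence on $K$, $N$ and $\rho$.

Kveton *et al.* [6] gave tight rates for risk-neutral semi-bandits. Later work [7, 8] uses the covariance to sharpen mean estimates, but the covariance is not part of the objective. Wang *et al.* [9] introduced arms with unknown capacities and estimated a capacity by a ratio of means. We use their ratio idea with second moments.

Our elimination schedule follows Auer and Ortner [10]. Wagenmaker *et al.* [11] combined experimental design, sparse rounding and suprema of random processes for regret minimization, and our chaining is the classical method of Dudley [12]. The new ingredient in the upper bound is the design inequality in Proposition 2. The lower bound encodes integer constraints by quadratic penalties, which is a standard device. Its Proposition 5 is a Gaussian analogue of the XOR lemmas for decision trees [13, 14].

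## 3 SYSTEM MODEL

We recall the model of [1] in Section 3.1 and state the objective in Section 3.2.

### 3.1 Arms, agents and payments

There are $K$ arms and $N$ agents. The arms in $\mathcal K^H$ are open only to $N^H\ge1$ VIP agents. The feasible load vectors are
$$\mathcal A=\Big\{n\in\mathbb Z_{\ge0}^K:\ \sum_kn^k\le N,\ \sum_{k\in\mathcal K^H}n^k\le N^H\Big\}.$$
Pulling arm $k$ costs an agent a known amount $c^k\in[0,B]$, and the agents on an arm share its payment equally. The payments $c^kn^k$ are the cheapest that make $n$ a Nash equilibrium [1, Propositions 1 and 2]. As in [1], the platform thus chooses $n_t\in\mathcal A$ in slot $t$ and pays $c^\top n_t$.

Let $N_k$ be the largest feasible load on arm $k$. The arm has an unknown capacity $m^k\in\{1,\dots,N_k\}$. The utility vectors $X_t\sim\mathcal N(\mu,\Sigma)$ are independent over time, with unknown $\mu\in[0,B]^K$ and unknown $\Sigma\succeq0$ satisfying $\Sigma^{k,k}\le1$. The platform observes $U_t^k=\min\{n_t^k,m^k\}X_t^k$ for each $k$. It knows $B$, $\rho>0$ and $T$.

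### 3.2 Platform's risk-aware problem

With effective load $x=\min\{n,m\}$, the revenue with MCV and the regret are
$$f(n)=x^\top\mu-c^\top n-\rho\,x^\top\Sigma x,\qquad Reg(T)=\sum_{t=1}^T\mathbb E[f^*-f(n_t)],$$
where $f^*=\max_{\mathcal A}f$. Equation (12) of [1] places the payment vector inside the first inner product. We subtract the total payment, in agreement with equations (5) and (39) there.

We call $f^*-f(n)$ the *gap* of $n$, and write $\Delta$ for the smallest positive gap. Every gap is at most $2BN(1+\lambda)$. Define
$$V=\frac{N^2}{\max\{1,\lambda\}},\qquad s=\min\Big\{\frac N{\sqrt V},K,N\Big\},\qquad L=\log(eKN).$$
Then $s\ge1$, $\rho V\le BN$, and $G=N\sqrt K+\rho VK\sqrt s$.

Overloading never increases $f$, so some maximizer satisfies $x^*\le m$. For any such maximizer, $f(x^*)\ge f(0)=0$ gives
$$x^{*\top}\Sigma x^*\le\min\{N^2,BN/\rho\}=V.\tag{3}$$

Throughout, $C$ is an absolute constant that may change between occurrences. We write $S(x)$ for the support of $x$ and $E_S$ for a principal submatrix of $E$. We use the Hanson–Wright inequality [15]: for a standard Gaussian vector $g$, a symmetric matrix $M$ and $u>0$,
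$$\mathbb P\big(|g^\top Mg-\operatorname{tr}M|>C(\|M\|_F\sqrt u+\|M\|_{op}u)\big)\le2e^{-u}.\tag{4}$$

## 4 LEARNING CAPACITIES AND SCREENING RISKS

In this section, we give an initialization that learns the capacities and discards load vectors of large variance. Playing $x\le m$ twice reveals two independent copies $X,X'$ on $S=S(x)$. We call $Z=(X-X')/\sqrt2\sim\mathcal N(0,\Sigma_S)$ a *paired sample*.

- *Capacities:* For each arm $k$, play loads $1$ and $N_k$ for $\lceil CN^2\log(eKT)\rceil$ slots each. Let $a_k$ and $a_k'$ be the respective averages of $(U^k)^2$. Let $\hat m^k$ be the element of $\{1,\dots,N_k\}$ nearest to $\sqrt{a_k'/a_k}$, or $1$ if $a_k=0$.
- *Coarse covariance:* Put $\zeta=V/(3N^3)$. Collect $\lceil C\zeta^{-2}\log(eKT)\rceil$ paired samples from each feasible vector $e_i$ and $e_i+e_j$ with $i\ne j$. Estimate $\Sigma^{i,j}$ by the average of $Z^iZ^j$, and set unobserved entries to zero. Add $2N\zeta I$ to obtain $\tilde\Sigma$.
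- *Screening:* Call $x$ *safe* if $x^\top\tilde\Sigma x\le2V$ and $\tilde\Sigma_{S(x)}$ is positive definite with diagonal at most $2$. The zero vector is safe. Let $\mathcal W_1$ be the set of safe $x\in\mathcal A$ with $x\le\hat m$.

**Proposition 1.** *The initialization takes at most $CK^2N^2(1+\lambda)^2\log(eKT)$ slots. With probability at least $1-2/T$, the set $\mathcal W_1$ contains a maximizer of $f$, and every $x\in\mathcal W_1$ has gap at most $4BN$ and satisfies*
$$x\le m,\qquad \Sigma_{S(x)}\preceq\tilde\Sigma_{S(x)}.\tag{5}$$

*Proof.* The slot count follows from $\zeta^{-1}=3N\max\{1,\lambda\}$.

Write $X^k=\mu^k+\sigma_kg$ with $g$ standard normal. Then
$$(X^k)^2-\mathbb E(X^k)^2=2\mu^k\sigma_kg+\sigma_k^2(g^2-1),$$
and both coefficients are at most $\mathbb E(X^k)^2$. By the Gaussian tail bound and (4), all $a_k$ and $a_k'$ have relative error at most $1/(6N)$ with probability at least $1-1/T$. On this event, if $X^k\not\equiv0$, then $|\sqrt{a_k'/a_k}-m^k|\le m^k/(3N)<1/2$, so $\hat m^k=m^k$. If $X^k\equiv0$, then $\hat m^k=1$, and unloading arm $k$ never decreases $f$. Hence $\hat m\le m$, and some maximizer satisfies $x^*\le\hat m$.

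By (4), all estimated covariance entries have error at most $\zeta$ with probability at least $1-1/T$. A feasible support $S$ has at most $N$ elements, and all its pairs were sampled. Therefore
$$\Sigma_S+N\zeta I\preceq\tilde\Sigma_S\preceq\Sigma_S+(V/N^2)I.$$
This proves (5) and, with (3), shows that $x^*$ is safe. Finally, $f^*\le BN$, while $f(x)\ge-BN-2\rho V\ge-3BN$ on $\mathcal W_1$. ∎

**Remark:** Second moments reveal the capacity even when $\mu^k=0$. This is why our bounds contain no inverse mean.

## 5 CORRELATED RISKS: A NEAR-OPTIMAL PAYMENT ALGORITHM

We construct sampling designs in Section 5.1 and a revenue estimator in Section 5.2. The algorithm and its regret bound follow in Sections 5.3 and 5.4.

### 5.1 Notations and calculations

Fix a nonempty set $\mathcal W\subseteq\mathcal W_1$. For $x\in\mathcal W$ with support $S$, and symmetric matrices $E,F$, define
$$\langle E,F\rangle_x=\operatorname{tr}\big(\tilde\Sigma_S^{-1}E_S\tilde\Sigma_S^{-1}F_S\big),\qquad \|E\|_x=\big\|\tilde\Sigma_S^{-1/2}E_S\tilde\Sigma_S^{-1/2}\big\|_F.$$
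Both are zero for $x=0$. For vectors $v,w$ supported in $S$, Cauchy–Schwarz gives
$$|v^\top Ew|\le\sqrt{v^\top\tilde\Sigma v}\,\sqrt{w^\top\tilde\Sigma w}\ \|E\|_x.\tag{6}$$

Let $\mathcal E$ be the space of symmetric matrices whose $(i,j)$ entry vanishes unless $i,j\in S(x)$ for some $x\in\mathcal W$. Its dimension is at most $K^2$. For a distribution $\pi$ on $\mathcal W$, put
$$\pi[k]=\sum_{x:\,k\in S(x)}\pi(x),\qquad\|E\|_\pi^2=\sum_x\pi(x)\|E\|_x^2,$$
$$D_\pi(x,y)=\sup\big\{(x^\top Ex-y^\top Ey)^2:\ E\in\mathcal E,\ \|E\|_\pi\le1\big\}.$$
The quantity $D_\pi(x,y)$ controls the variance of the estimated risk difference between $x$ and $y$. For $h>0$, the *heavy part* $x^{>h}$ keeps the coordinates of $x$ that exceed $h$ and sets the others to zero.

**Proposition 2.** *There are distributions of full support on $\mathcal W$ with the following properties.*

*i) For each $h>0$, some $\pi$ satisfies*
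$$D_\pi(x,y)\le108K^2V^{3/2}\min\{h,\sqrt V\}\quad\text{for all }x,y\in\mathcal W\text{ with }x^{>h}=y^{>h}.$$

*ii) Some $\pi$ satisfies $\sum_{k\in S(x)}x^k/\pi[k]\le2NK$ for all $x\in\mathcal W$.*

*Proof.* Let $\Pi$ be the compact convex set of distributions that dominate half the uniform distribution. For $\pi\in\Pi$, $\|\cdot\|_\pi$ is a Euclidean norm on $\mathcal E$. The function
$$D_\pi(x,y)=\sup_{E\in\mathcal E}\big[2(x^\top Ex-y^\top Ey)-\|E\|_\pi^2\big]$$
is continuous and convex on $\Pi$.

i) By the minimax theorem, it suffices to fix a distribution $\nu$ on pairs with equal heavy parts and find $\pi\in\Pi$ for which $\mathbb E_\nu D_\pi$ obeys the bound. Let $\pi$ give weight $1/4$ to each marginal of $\nu$ and weight $1/2$ to the uniform distribution. Then
$$\mathbb E_\nu(\|E\|_x+\|E\|_y)^2\le8\|E\|_\pi^2\le(3\|E\|_\pi)^2.\tag{7}$$
Consider the linear map
$$\mathcal T:(\mathcal E,\|\cdot\|_\pi)\to L^2(\nu),\qquad(\mathcal TE)(x,y)=x^\top Ex-y^\top Ey.$$
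Expanding in an orthonormal basis of $\mathcal E$ shows that $\mathbb E_\nu D_\pi=\|\mathcal T\|_{HS}^2$, the sum of the squared singular values. Safety, (6) and (7) give $\|\mathcal T\|_{op}\le6V$. Hence $\|\mathcal T\|_{HS}^2\le36K^2V^2$, which settles the case $h\ge\sqrt V$.

For $h<\sqrt V$ we bound the nuclear norm $\|\mathcal T\|_*$, the sum of the singular values. Let $w$ be the common heavy part of a pair, and write $x=w+v$ and $y=w+\bar v$. The entries of $v$ and $\bar v$ lie in $[0,h]$. We have
$$x^\top Ex=w^\top Ew+2v^\top Ex-v^\top Ev,$$
and likewise for $y$. The term $w^\top Ew$ cancels, so $\mathcal T=2\sum_j\mathcal T_j-\sum_{i,j}\mathcal T_{ij}$ with
$$\mathcal T_jE=v^j(Ex)^j-\bar v^j(Ey)^j,\qquad\mathcal T_{ij}E=(v^iv^j-\bar v^i\bar v^j)E^{i,j}.$$
If $v^j\ne0$, then $j\in S(x)$. Thus safety and (6) give
$$|v^j(Ex)^j|\le2h\sqrt V\|E\|_x,\qquad|v^iv^jE^{i,j}|\le2h^2\|E\|_x,$$
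and the same bounds hold for $\bar v$ and $y$. By (7), $\|\mathcal T_j\|_{op}\le6h\sqrt V$ and $\|\mathcal T_{ij}\|_{op}\le6h^2$.

The map $\mathcal T_j$ depends only on row $j$ of $E$, so its rank is at most $K$. The rank of $\mathcal T_{ij}$ is at most one. Consequently,
$$\|\mathcal T\|_*\le12K^2h\sqrt V+6K^2h^2\le18K^2h\sqrt V,$$
and $\|\mathcal T\|_{HS}^2\le\|\mathcal T\|_{op}\|\mathcal T\|_*\le108K^2V^{3/2}h$.

ii) The sum is convex in $\pi$. Given a distribution $\nu$ on $\mathcal W$, let $\pi$ be the average of $\nu$ and the uniform distribution. The $\nu$-expectation of the sum is at most $\sum_{k:\nu[k]>0}N\nu[k]/\pi[k]\le2NK$. The minimax theorem completes the proof. ∎

**Remark:** Counting dimensions gives only $K^2V^2$. Part i) gains a factor $h/\sqrt V$, although the light parts of $x$ and $y$ may have large variance and may never be observed together.

### 5.2 Estimating revenue differences

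Put $A=\lfloor\log_2N\rfloor+1\le2L$ and $h_a=2^{-a}N$. Let $\bar\pi$ be the average of $A+1$ designs: those of Proposition 2(i) for $h_0,\dots,h_{A-1}$, and that of Proposition 2(ii).

The form $\|\cdot\|_{\bar\pi}^2$ on $\mathcal E$ and the marginals $\bar\pi[k]$ are described by at most $K^4+K$ linear functions of $\bar\pi$. By Carathéodory's theorem, we may preserve them while reducing the support of $\bar\pi$ to at most $3K^4$ vectors.

For $\tau>0$ and $\delta\in(0,1/2]$, the procedure $\mathrm{Estimate}(\mathcal W,\tau,\delta)$ sets $u=NL+\log(4A/\delta)$. It collects $\lceil\tau\bar\pi(x)+u\rceil$ paired samples from each $x$ in the support. Index these samples as $(x_t,Z_t)$. The procedure computes the empirical per-agent means $\hat\mu$ and returns
$$\hat f(x)=x^\top(\hat\mu-c)-\rho x^\top\hat\Sigma x,\qquad\hat\Sigma=\arg\min_{E\in\mathcal E}\sum_t\|Z_tZ_t^\top-E\|_{x_t}^2.$$

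**Proposition 3.** *The procedure takes at most $2\tau+CK^4NL\log(e/\delta)$ slots. There is an absolute constant $C_0$ such that, if (5) holds on $\mathcal W$, then with probability at least $1-\delta$,*
$$\big|(\hat f(x)-\hat f(y))-(f(x)-f(y))\big|\le C_0L^2G\sqrt{\log(e/\delta)/\tau}\quad\text{for all }x,y\in\mathcal W.\tag{8}$$

*Proof.* The slot count follows from the size of the support. We prove (8) in three steps.

*One risk difference.* Write $\xi(x)=x^\top(\hat\Sigma-\Sigma)x$, and equip $\mathcal E$ with the inner product $\sum_t\langle\cdot,\cdot\rangle_{x_t}$. Fix $x,y$, and let $F\in\mathcal E$ represent the functional $E\mapsto x^\top Ex-y^\top Ey$. Its norm satisfies $\|F\|^2\le D_{\bar\pi}(x,y)/\tau$. Entries of $\Sigma$ outside the pattern of $\mathcal E$ play no role, so the normal equations give
$$\xi(x)-\xi(y)=\sum_t\langle F,Z_tZ_t^\top-\Sigma\rangle_{x_t}.$$

With $S=S(x_t)$, write $Z_t=\Sigma_S^{1/2}g_t$ for a standard Gaussian $g_t$. The $t$-th term is $g_t^\top M_tg_t-\operatorname{tr}M_t$, where
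$$M_t=\Sigma_S^{1/2}\tilde\Sigma_S^{-1}F_S\tilde\Sigma_S^{-1}\Sigma_S^{1/2}.$$
By (5), $\|M_t\|_F\le\|F\|_{x_t}$, so $\sum_t\|M_t\|_F^2\le\|F\|^2$. Every sampled vector occurs at least $u$ times, so $\|M_t\|_{op}\le\|F\|/\sqrt u$. Apply (4) to the block-diagonal matrix of the $M_t$. For $0<u'\le u$, with probability at least $1-2e^{-u'}$,
$$|\xi(x)-\xi(y)|\le C\sqrt{D_{\bar\pi}(x,y)\,u'/\tau}.\tag{9}$$

*Chaining.* At level $a\in\{0,\dots,A\}$, partition $\mathcal W$ according to $x^{>h_a}$. These partitions are nested. Level $0$ has one cell, and level $A$ consists of singletons. Choose a representative in each cell, and let $r_a(x)$ represent the level-$a$ cell of $x$.

The two ends of the link $(r_a(x),r_{a+1}(x))$ have the same heavy part at threshold $h_a$. Hence the link has
$$D_{\bar\pi}\le108(A+1)K^2V^{3/2}\min\{h_a,\sqrt V\}.$$
The link is determined by $x^{>h_{a+1}}$, which has at most $s_a=\min\{2N/h_a,K,N\}$ nonzero entries. There are therefore at most $(KN+1)^{s_a}\le e^{s_aL}$ such links.

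Use (9) with $u'=s_aL+\log(4A/\delta)$. It holds for all links at all levels with probability at least $1-\delta/2$. Since
$$\min\{h_a,\sqrt V\}\,s_a\le2\sqrt V s,$$
each link contributes at most $CLKV\sqrt{s\log(e/\delta)/\tau}$. Any two vectors are joined by at most $2A$ links. Thus
$$\rho|\xi(x)-\xi(y)|\le CL^2\rho VK\sqrt{s\log(e/\delta)/\tau}.$$

*Means.* With probability at least $1-\delta/2$, every arm used by $\mathcal W$ satisfies $|\hat\mu^k-\mu^k|\le\sqrt{2\log(4K/\delta)/(\tau\bar\pi[k])}$. By Cauchy–Schwarz and Proposition 2(ii),
$$\sum_{k\in S(x)}\frac{x^k}{\sqrt{\bar\pi[k]}}\le\sqrt N\sqrt{2(A+1)NK}.$$
So $|x^\top(\hat\mu-\mu)|\le CLN\sqrt{K\log(e/\delta)/\tau}$. Adding the two errors gives (8). ∎

### 5.3 Algorithm design

Algorithm 1 halves its accuracy target in each phase and keeps the load vectors that may still be optimal.

> **Algorithm 1: Correlated risks: payments by multiscale elimination**
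>
> 1. Run the initialization of Section 4 to obtain $\mathcal W_1$. Set $\Gamma=C_0L^2G$.
> 2. For $\ell=1,2,\dots$:
>    - Set $\epsilon_\ell=2^{1-\ell}BN$, $t_\ell=\Gamma^2/\epsilon_\ell^2$ and $\delta_\ell=\min\{1/2,(1+t_\ell)/T\}$.
>    - Compute $\hat f=\mathrm{Estimate}(\mathcal W_\ell,\ t_\ell\log(e/\delta_\ell),\ \delta_\ell)$ from fresh samples.
>    - Set $\mathcal W_{\ell+1}=\{x\in\mathcal W_\ell:\hat f(x)\ge\max_{\mathcal W_\ell}\hat f-\epsilon_\ell\}$.
>
> Each load vector $x$ is implemented by paying $c^kx^k$ on arm $k$. The algorithm stops when slot $T$ ends.

### 5.4 Regret upper bound

**Theorem 1.** *For every instance of Section 3 and every $T\ge1$, Algorithm 1 satisfies*
$$Reg(T)\le C\min\Big\{L^2G\sqrt T,\ \frac{L^4G^2\log(eT)}{\Delta}\Big\}+CBK^4N^3(1+\lambda)^3L\log(eT).\tag{10}$$

*Proof.* By Proposition 1, the last term of (10) covers the initialization and its failure event. Condition on its success.

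Call phase $\ell$ *good* if all estimated differences are accurate to within $\epsilon_\ell$. By Proposition 3, this has conditional probability at least $1-\delta_\ell$. A good phase keeps a maximizer, and its survivors have gap at most $2\epsilon_\ell=4\epsilon_{\ell+1}$. By induction, if all earlier phases are good, every vector in $\mathcal W_\ell$ has gap at most $4\epsilon_\ell$.

If phase $\ell$ is the first that is not good, later play remains in $\mathcal W_\ell$ and costs at most $4\epsilon_\ell T$. Charge this cost, together with the phase's own slots, to phase $\ell$. Since $\delta_\ell T\le1+t_\ell$ and $1/\delta_\ell\le2T$, the expected charge is at most
$$C\frac{\Gamma^2}{\epsilon_\ell}\log\frac e{\delta_\ell}+C\epsilon_\ell K^4NL\log(eT).\tag{11}$$
The second terms of (11) sum to at most $CBK^4N^2L\log(eT)$.

For the first bound, put $\epsilon^\circ=\Gamma/\sqrt T$. When $\epsilon_\ell\ge\epsilon^\circ$, we have $1/\delta_\ell\le2(\epsilon_\ell/\epsilon^\circ)^2$. The first terms of (11) over these phases therefore sum to at most
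$$C\frac{\Gamma^2}{\epsilon^\circ}\sum_{j\ge0}(j+1)2^{-j}\le C\Gamma\sqrt T.$$
If all these phases are good, the remaining slots cost at most $4\epsilon^\circ T=4\Gamma\sqrt T$.

For the second bound, sum the first terms of (11) over the phases with $4\epsilon_\ell\ge\Delta$. This gives at most $C\Gamma^2\log(eT)/\Delta$. If all these phases are good, only maximizers remain. ∎

**Remark:** The bound holds for every VIP structure, for singular $\Sigma$, and when the maximizer is not unique.

## 6 CORRELATED RISKS: LIMITS OF ANY PAYMENT POLICY

We build hard instances in Section 6.1 and simplify their feedback in Section 6.2. Section 6.3 shows that a parity is hard to detect, and Section 6.4 derives the lower bound.

Throughout this section, $K\ge32$, $N\ge8$, all agents are VIPs, and $c\in[0,B/2]^K$ is arbitrary. We write "poly" for a quantity bounded by a fixed polynomial in $K,N,\rho,1/\rho$.

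### 6.1 Notations and hard instances

The platform will choose one of $M=\lfloor K/4\rfloor$ *hubs* and, in each of $d$ layers, one of $q$ *leaves* labeled $0,\dots,q-1$. The chosen labels must form a word in a set $\mathcal C$. We use two configurations.

- *Simple:* Take $d=1$ and $q=M$, and let $\mathcal C$ contain all labels. There are $b=0$ blocks.
- *Parity:* Put $\kappa=\lceil\log K\rceil$ and suppose $s\ge16\kappa$. Take $b=\lfloor s/(16\kappa)\rfloor$ blocks of $\kappa$ layers each, so that $d=b\kappa$, and take $q=\lfloor K/(8d)\rfloor\ge2$. Let $\mathcal C$ contain the words whose labels sum to $0$ modulo $q$ in every block.

Each hub or leaf $\omega$ consists of a *main* arm of capacity $p_\omega$ and a *key* arm of capacity one. Hubs have $p_\omega=p_0=\lfloor N/4\rfloor$, and leaves have $p_\omega=p=\lfloor N/(4d)\rfloor$. Each block has a *carry* arm of capacity $\kappa$. This uses $2M+2dq+b\le K$ arms. Any unused arms have capacity one.

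**Enforcing the choices.** Write $x_\omega$ and $x'_\omega$ for the main and key loads of $\omega$, and $x_{\mathcal B}$ for the carry load of block $\mathcal B$. Define
$$\begin{aligned}Q(x)={}&\sum_\omega\big[(x_\omega-p_\omega x'_\omega)^2+x'_\omega(x'_\omega-1)\big]+\Big(\sum_{\text{hubs }i}x'_i-1\Big)^2+\sum_{j=1}^d\Big(\sum_ax'_{j,a}-1\Big)^2\\&+\sum_{\mathcal B}\Big(\sum_{j\in\mathcal B}\sum_aa\,x'_{j,a}-qx_{\mathcal B}\Big)^2+\sum_{k\text{ unused}}(x^k)^2.\end{aligned}$$
On integer vectors $0\le x\le m$, the function $Q$ takes nonnegative integer values. It has exactly one zero $x(i,y)$ for each hub $i$ and word $y\in\mathcal C$, and no other zeros. We call these vectors *regular*. They are feasible, since they use at most $N/2+1+2d\le N$ agents. A slot is regular if its effective load is regular.

Write $Q(x)=x^\top Jx-3\cdot\mathbf 1_{key}^\top x+d+1$. The diagonal of $J$ is at most $(K+N)^2$. The form $x^\top Jx$ is a sum of squares. If it is at most one for a real vector $x$, then every key coordinate has absolute value at most one, and hence every coordinate has absolute value at most $K+N$. Thus $J\succeq I/(K(K+N)^2)$.

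**The base instance.** Put
$$\sigma=\tfrac12\min\{\lambda^{-1/2},1/d\},\qquad\eta=\frac1{12(1+\rho)(K+N)^2}.$$
In both configurations $N^2\sigma^2=V/4$. For the parity configuration this uses $d\le s\le\sqrt\lambda$.

Take independent $Z\sim\mathcal N(0,1)$ and $Y\sim\mathcal N(0,(I_d+\mathbf 1\mathbf 1^\top)^{-1})$. Consider the random vector equal to $\sigma Z$ on every hub's main arm, to $\sigma dY_j$ on every main arm of layer $j$, and to zero elsewhere. Let $\Lambda$ be its covariance.

All regular vectors have the same inner product with this random vector. Fixing a regular $x_0$, we get $\Lambda(x-x_0)=0$ for every regular $x$. The nonzero entries of $\Lambda x_0$ are $p_0\sigma^2$ and $p\sigma^2d^2/(d+1)$, and both lie in $[0,N\sigma^2/4]$. Set
$$\Sigma_0=\Lambda+\eta J,\qquad\mu_0=c+2\rho\Lambda x_0+3\rho\eta\mathbf 1_{key}.$$
Then $\mu_0\in[0,5B/8]^K$, the diagonal of $\Sigma_0$ is at most $1/3$, and $\Sigma_0\succeq I/\mathrm{poly}$. For $x\le m$, the revenue is
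$$f_0(x)=\text{const}-\rho(x-x_0)^\top\Lambda(x-x_0)-\rho\eta Q(x).$$
All regular vectors are therefore optimal, and every irregular slot has gap at least $\rho\eta$.

**Perturbations.** Let $0<\varepsilon\le K/\sqrt T$, and choose *marks* $\vartheta_i,\theta_{i,j,a}\in\{0,1\}$. Increase the mean of hub $i$'s main arm by $\varepsilon\sigma\vartheta_i$. Decrease its covariance with the main arm of leaf $(j,a)$ by $\varepsilon\sigma^2d\,\theta_{i,j,a}$. Then
$$f(x(i,y))=\text{const}+g_0\vartheta_i+g_1\sum_j\theta_{i,j,y_j},$$
where
$$g_0=p_0\sigma\varepsilon\ge\frac{\sqrt V\varepsilon}{16},\qquad g_1=2\rho p_0p\sigma^2d\,\varepsilon\ge\frac{\rho V\varepsilon}{128}.\tag{12}$$

### 6.2 Simplified feedback

We compare each perturbed instance with a *surrogate* environment. In an irregular slot, the surrogate draws utilities from the base instance.

In a regular slot with effective load $x(i,y)$, put $v=(\theta_{i,j,y_j})_{j\le d}$. The surrogate draws a vector from $\mathcal N(\mu_0,\eta J)$. Using fresh independent $Z$ and $Y$, it adds
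$$\sigma(Z+\varepsilon\vartheta_i)\quad\text{and}\quad\sigma d\,(Y-\varepsilon Zv)\tag{13}$$
to the main arms of the chosen hub and the chosen leaves, respectively.

**Proposition 4.** *There is $T_0=\mathrm{poly}$ such that the following hold for $T\ge T_0$, every perturbation and every policy.*

*i) The perturbed instance belongs to the model, and every irregular slot has gap at least $\max\{g_0,dg_1\}$.*

*ii) Either $Reg(T)\ge G\sqrt T$, or the true and surrogate histories are within total variation distance $1/16$.*

*Proof.* i) Each parameter changes by at most $\varepsilon$, and the diagonal of the covariance does not change. For $T\ge\mathrm{poly}$, the means stay in $[0,B]$ and the covariance dominates $\Sigma_0/2$. Also, $f$ changes by at most $(N+\rho N^2)\varepsilon\le\rho\eta/4$. Irregular slots thus have gap at least $\rho\eta/2\ge\max\{g_0,dg_1\}$.

ii) Suppose two Gaussians have covariances dominating $\beta I$, and their means and covariances differ by $w$ and $E$. Their KL divergence is at most $\|w\|^2/(2\beta)+\|E\|_F^2/(4\beta^2)$, by Taylor's theorem for $-\log\det$. An irregular slot therefore contributes at most $\mathrm{poly}\cdot\varepsilon^2$.

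In a regular slot, the true and surrogate means agree. By (13), their covariances differ only by $\varepsilon^2\sigma^2d^2vv^\top$ on the leaves. Such a slot contributes at most $\mathrm{poly}\cdot\varepsilon^4$.

Suppose $Reg(T)<G\sqrt T$. The true expected number of irregular slots is then at most $2G\sqrt T/(\rho\eta)$, where $G\le N\sqrt K+\rho N^2K$. By the chain rule, the KL divergence of the true history from the surrogate history is at most
$$\mathrm{poly}\cdot(T\varepsilon^4+\sqrt T\varepsilon^2)\le\mathrm{poly}/\sqrt T.$$
Pinsker's inequality finishes the proof. ∎

### 6.3 Hiding a parity

Consider a hidden word $z\in\mathbb Z_q^\kappa$. A query $y\in\mathbb Z_q^\kappa$ returns $Z$ and
$$O_j=\gamma Z\,\mathbf 1\{y_j=z_j\}+\chi_j,\qquad j=1,\dots,\kappa,\tag{14}$$
where $Z,\chi_1,\dots,\chi_\kappa$ are fresh independent standard normals. Let $P_r$ be the law of the transcript when $z$ is uniform subject to $\sum_jz_j=r$ in $\mathbb Z_q$. Put $\alpha=e^{-2}$.

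**Proposition 5.** *Suppose $\tau\gamma^2\le\alpha^2q/2$ and $\kappa\gamma^2\le\alpha^2q/4$. Then every adaptive randomized procedure with at most $\tau$ queries has $\mathrm{TV}(P_0,P_1)\le qe^{-\kappa}/2$.*

*Proof.* We may assume exactly $\tau$ queries. Let $\mathbb E_\varnothing$ refer to the experiment in which $O_j=\chi_j$. Relative to it, the likelihood ratio of $z$ is $\prod_jR_j(z_j)$, where
$$R_j(a)=\exp\sum_{t:\,y_{t,j}=a}\big(\gamma Z_tO_{t,j}-\gamma^2Z_t^2/2\big).$$

Expand $\prod_j(1+(R_j(z_j)-1))$. Under both priors, any $\kappa-1$ coordinates of $z$ are independent and uniform. Only the full product therefore survives in the difference of the two mixtures. The priors have disjoint supports, on which each has density $q$ relative to the uniform law. Hence
$$\mathrm{TV}(P_0,P_1)\le\frac q2\,\mathbb E_\varnothing\prod_j\Psi_j,\qquad\Psi_j=\frac1q\sum_a\Phi(R_j(a)),$$
where $\Phi(r)=\sqrt{\alpha^2+(r-1)^2}\ge|r-1|$.

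We track $\Psi_j$ over time. Initially $\Psi_j=\alpha$, and always $\Psi_j\ge\alpha$. Since $\Phi''=\alpha^2/\Phi^3$ and $r^2\le2\Phi(r)^2/\alpha^2$, we have $\Phi''(r)\le2/(\alpha r^2)$. Thus $\Phi(r)+(2/\alpha)\log r$ is concave on $(0,\infty)$.

Condition on the past, the next query and its $Z$. In each layer, one ratio $R_j(a)$ is multiplied by a factor with mean one and expected logarithm $-\gamma^2Z^2/2$. These factors are independent across layers. By Jensen's inequality, the conditional mean of the new $\Psi_j$ is at most
$$\Psi_j+\frac{\gamma^2Z^2}{\alpha q}\le\Psi_j\exp\frac{\gamma^2Z^2}{\alpha^2q}.$$

Put $\beta=\kappa\gamma^2/(\alpha^2q)\le1/4$. Each query multiplies the expected product by at most $\mathbb Ee^{\beta Z^2}=(1-2\beta)^{-1/2}\le e^{2\beta}$. After $\tau$ queries, the expected product is at most $\alpha^\kappa e^{2\beta\tau}\le\alpha^\kappa e^\kappa=e^{-\kappa}$. ∎

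### 6.4 Regret lower bound

**Theorem 2.** *Let $K\ge32$, $N^H=N\ge8$, $B\ge1$, $\rho>0$ and $c\in[0,B/2]^K$. There is $T_0$, polynomial in $K,N,\rho,1/\rho$, such that for every $T\ge T_0$ and every policy, some instance has*
$$Reg(T)\ge\frac{G\sqrt T}{C\log^{3/2}K}.$$
*This remains true if the policy is told the capacities.*

*Proof.* If any perturbed instance has regret at least $G\sqrt T$, we are done. Otherwise, Proposition 4(ii) transfers every event from the surrogate to the true instance with a loss of at most $1/16$ in probability. Let $T_i$ count the regular slots that use hub $i$. Note that $M\ge8$.

*Step 1: one marked hub.* Use the simple configuration with $\varepsilon^2=M/(4T)$. In the unmarked surrogate, choose $i$ with $\mathbb ET_i\le T/M$. Then $\mathbb P(T_i\le T/2)\ge3/4$.

Now set $\vartheta_i=1$. By (13), data processing and the chain rule, the KL divergence of the unmarked surrogate history from the marked one is at most $(\varepsilon^2/2)(T/M)=1/8$. Their total variation distance is at most $1/4$. In the true marked instance, $T_i\le T/2$ therefore has probability at least $7/16$. Every slot not counted by $T_i$ has gap at least $g_0$, so (12) gives
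$$Reg(T)\ge\sqrt{VKT}/C.\tag{15}$$

*Step 2: one marked pair.* Use the simple configuration with $\varepsilon^2=M^2/(8T)$. In the unmarked surrogate, some hub–leaf pair is used in at most $T/M^2$ regular slots in expectation. Mark that pair. Here $Y$ has variance $1/2$, so each such slot contributes at most $\mathbb E[\varepsilon^2Z^2]=\varepsilon^2$ to the divergence. The argument of Step 1, with gap $g_1$, gives
$$Reg(T)\ge\rho VK\sqrt T/C.\tag{16}$$

*Step 3: one hub with correct parities.* Suppose $s\ge16\kappa$, and use the parity configuration with
$$\varepsilon^2=\frac{\alpha^2qM}{8(\kappa+1)T},\qquad\gamma=\varepsilon\sqrt{\kappa+1},\qquad\tau=\lfloor4T/M\rfloor.$$
The conditions of Proposition 5 hold once $T\ge\kappa M$.

Give each hub $i$ a word $z_i\in\mathbb Z_q^d$, and set $\theta_{i,j,a}=\mathbf 1\{a=z_{i,j}\}$ and $\vartheta=0$. Under the initial prior, all blocks of all words are independent and uniform subject to having sum $1$ modulo $q$. In the surrogate under this prior, choose $i$ with $\mathbb ET_i\le T/M$. Then $\mathbb P(T_i\le\tau)\ge3/4$.

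Change the required sums of the $b$ blocks of $z_i$ from $1$ to $0$, one at a time. We claim that each change alters $\mathbb P(T_i\le\tau)$ by at most $qe^{-\kappa}/2$.

To see this, condition on all other blocks of all words. Let $P$ be the coordinate projection onto the block being changed. Since $\|P(I+\mathbf 1\mathbf 1^\top)P\|_{op}=\kappa+1$, the matrix
$$\Omega=(I+\mathbf 1\mathbf 1^\top)^{-1}-P/(\kappa+1)$$
is positive semi-definite. A regular slot with hub $i$ can now be simulated from one query (14). Place $O_j/\sqrt{\kappa+1}$ in the layers of the block and the known values $\varepsilon Zv_j$ in the other layers, and add independent $\mathcal N(0,\Omega)$ noise. Together with $Z$, the result has the law of $(Z,\varepsilon Zv-Y)$, which determines (13).

No other slot needs a query. We stop the simulation if a query beyond the $\tau$-th is requested, because this already decides the event $\{T_i\le\tau\}$. Proposition 5 now proves the claim.

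The total change is at most $bqe^{-\kappa}/2\le1/16$, since $bq\le K/8$. Some fixed collection of words in the support of the final prior thus gives surrogate probability at least $11/16$ to $\{T_i\le\tau\}$. In the corresponding true instance, this probability is at least $5/8$.

In that instance $z_i\in\mathcal C$, so $x(i,z_i)$ collects $d$ marks. Every other hub's word has the wrong sum in each block, so a regular vector using that hub collects at most $d-b$ marks. With Proposition 4(i), every slot not counted by $T_i$ has gap at least $bg_1$.

We have $\tau\le T/2$, $qM\ge K^2/(Cb\kappa)$ and $b\ge s/(32\kappa)$. Therefore
$$Reg(T)\ge\frac5{16}Tbg_1\ge\frac{\rho VK\sqrt{bT}}{C\kappa}\ge\frac{\rho VK\sqrt{sT}}{C\kappa^{3/2}}.\tag{17}$$

*Step 4: combining the bounds.* If $s<16\kappa$, the last bound in (17) already follows from (16). So it holds in all cases. If $\lambda\le1$, then (15) gives $N\sqrt{KT}/C$. If $\lambda>1$, then $\rho V=BN$, and (16) gives at least as much. Since $G=N\sqrt K+\rho VK\sqrt s$, the worst of these instances proves the theorem. The capacities are fixed within each step, so revealing them does not affect the argument. ∎

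**Remark:** The quarter power has the same origin in both theorems. In the upper bound, $s\le N/\sqrt V$ acts as the number of separately chosen coordinates. In the lower bound, the variance constraint $\sigma d\le1/2$ permits about that many layers. For $\lambda\ge1$ we have $N/\sqrt V=\sqrt\lambda$, and the regret grows with $\sqrt s$.

## 7 PERFORMANCE COMPARISONS

Beyond a polynomial horizon, the last term of (10) is dominated by $G\sqrt T$. In the setting of Theorem 2, the two bounds then determine the minimax regret within a factor $O(L^{7/2})$. Table 1 lists the four regimes for $B=1$, with $D=\min\{K,N\}$.

**Table 1: Minimax regret divided by $\sqrt T$, up to logarithms in $K$ and $N$**

| Range of $\rho N$ | Rate |
|---|---|
| $(0,K^{-1/2}]$ | $N\sqrt K$ |
| $[K^{-1/2},1]$ | $\rho N^2K$ |
| $[1,D^2]$ | $\rho^{1/4}N^{5/4}K$ |
| $[D^2,\infty)$ | $NK\sqrt D$ |

Take $\rho=1$, as in the experiments of [1], and $K\ge\sqrt N$. Substituting weights $x/N$ and risk weight $N$ into the bound of [4] gives the expression $(NK^{3/2}+N^2K)\sqrt T\log T$, which agrees with (1) for fixed $N$. The optimal rate is $N^{5/4}K\sqrt T$.

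## 8 CONCLUSIONS

In this paper, we determined the minimax regret of the risk-aware MAMAB under correlated risks, up to logarithms in the numbers of arms and agents. One payment algorithm attains this rate with unknown capacities and also has logarithmic regret on every fixed instance. Like Algorithm 3 of [1], it enumerates load vectors, so we do not claim computational efficiency. The remaining logarithmic factors and the optimal regret below the polynomial horizon threshold are open.
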